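# Nearly Ramanujan Spanning Subgraphs of High-Degree Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinitz, Krauthgamer and Wagner asked whether a dense regular expander must contain a sparse regular expander. We determine the best spectral guarantee for a spanning subgraph of any fixed degree $d\ge3$. Let $G$ be a $D$-regular graph on $n$ vertices, with $dn$ even, whose nontrivial normalized eigenvalues are at most $\lambda<1$ in absolute value. Let $\eta>0$, and assume that $D$ exceeds a constant depending only on $d,\lambda,\eta$. If $\lambda\le1/\sqrt{d-1}$, then $G$ has an unweighted spanning $d$-regular subgraph whose nontrivial eigenvalues are at most $2\sqrt{d-1}+\eta$ in absolute value. For larger $\lambda$ the same holds with the bound $(d-1)\lambda+1/\lambda+\eta$. Both bounds are optimal up to $\eta$.

In particular, every such graph of even order and large enough degree contains a spanning cubic expander. As an application, we find the optimal accuracy of uniformly weighted $d$-regular resistance sparsifiers for these graphs as $D\to\infty$. The proofs establish existence only.

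## 1 Introduction

Expanders can be viewed as sparse substitutes for the complete graph, and the quality of the substitution is well understood. By the Alon–Boppana bound [Nil91], a large $d$-regular graph has second eigenvalue at least $2\sqrt{d-1}-o(1)$. By Friedman's theorem [Fri08], this value is attained asymptotically for every fixed $d\ge3$. Much less is known when the edges must be taken from a given graph.

Dinitz, Krauthgamer and Wagner [DKW15] met this problem while constructing subgraphs that preserve effective resistances. Resistances in an expander are largely determined by the vertex degrees, so their subgraph had to be exactly regular as well as expanding. This led them to the following question.

**Question 1.1** ([DKW15]). *Must a dense regular expander have a sparse spanning subgraph that is again a regular expander?*

For hosts of degree $\Omega(n)$, they obtained a subgraph with polylogarithmic degree, edge weights in $\{1,2\}$, and normalized spectral gap $1/\mathrm{polylog}(n)$. The example of the complete graph suggests asking for much more.

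**Question 1.2.** *Fix $d\ge3$. How good an expander must a graph be in order to force a spanning $d$-regular subgraph that is nearly Ramanujan?*

We answer both questions for spectral expanders whose degree is at least a large constant. Any fixed two-sided spectral gap forces a spanning cubic expander, if the order is even. The threshold for Question 1.2 is a normalized eigenvalue bound of exactly $1/\sqrt{d-1}$.

### 1.1 Results and Techniques

Let $G=(V,E)$ be a simple $D$-regular graph on $n$ vertices. Write $W=A_G/D$ for its normalized adjacency matrix, and $1=\mu_1\ge\dots\ge\mu_n$ for the eigenvalues of $W$. A *$d$-factor* is an unweighted spanning $d$-regular subgraph.

**Definition 1.3** (Expander). Let $0\le\lambda<1$. The graph $G$ is a *$\lambda$-expander* if $|\mu_i|\le\lambda$ for all $i$, except for $i=1$ and, when $G$ is bipartite, $i=n$. We call the excepted indices *trivial*.

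Define
$$
\Theta_d(\mu)=\begin{cases}2\sqrt{d-1}&\text{if }\mu\le1/\sqrt{d-1},\\ (d-1)\mu+1/\mu&\text{if }\mu>1/\sqrt{d-1}.\end{cases}
$$
This function is continuous and nondecreasing, and $\Theta_d(\mu)<d$ for $\mu<1$. Our main result locates every eigenvalue of the subgraph outside the Ramanujan interval.

**Theorem 1.4.** *Fix $d\ge3$, $\lambda<1$, $\eta>0$ and $g_0$. There is $D_0$ such that every $D$-regular $\lambda$-expander with $D\ge D_0$ and $dn$ even has a $d$-factor $H$ of girth at least $g_0$ whose adjacency eigenvalues $\alpha_1\ge\dots\ge\alpha_n$ satisfy*
$$
\Big|\max\{\pm\alpha_i,\,2\sqrt{d-1}\}-\Theta_d(\pm\mu_i)\Big|\le\eta
$$
*for all $i$ and both signs. In particular, $|\alpha_i|\le\Theta_d(\lambda)+\eta$ for every nontrivial index $i$.*

The constant $D_0$ does not depend on $n$, so the theorem covers bounded-degree hosts as well as dense ones. The bound cannot be improved for any $d$ or any $\lambda>0$.

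**Theorem 1.5.** *Fix $d\ge3$, $0<\lambda<1$ and $\eta>0$. There are regular $\lambda$-expanders of even order and arbitrarily large degree in which every $d$-factor has $\alpha_2\ge\Theta_d(\lambda)-\eta$.*

We also return to the original application. Let $R_G(u,v)$ denote effective resistance. A reweighted subgraph $H$ is a *$(1+\epsilon)$-resistance sparsifier* of $G$ if $(1-\epsilon)R_H(u,v)\le R_G(u,v)\le(1+\epsilon)R_H(u,v)$ for all $u,v$.

**Theorem 1.6.** *Fix $d\ge3$, $\lambda<1$ and $\epsilon\in(0,1)$. Let $G$ be a $D$-regular $\lambda$-expander with $dn$ even and $D$ sufficiently large in terms of $d,\lambda,\epsilon$. If $\epsilon>1/(2d-3)$, then some $d$-factor, with one common weight on its edges, is a $(1+\epsilon)$-resistance sparsifier of $G$. If $\epsilon<1/(2d-3)$, then none is.*

Taking $d$ even shows that $n/(4\epsilon)+2n$ edges of equal weight suffice once $D\ge D_0(\epsilon,\lambda)$.

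We do not estimate $D_0$ or give an efficient algorithm. Also, Definition 1.3 bounds the spectrum on both sides. Our results therefore say nothing about non-bipartite edge-expanders whose smallest normalized eigenvalue tends to $-1$.

Sampling a random subgraph is not enough to prove Theorem 1.4. When $D$ is fixed and $n$ is huge, unlikely local configurations are still expected to occur somewhere, and one of them can create a large eigenvalue. The Kadison–Singer theorem [MSS15b] avoids this dependence on $n$. Applied directly, however, it loses a constant factor and does not preserve degrees.

We view a $d$-factor as a perfect matching of half-edges, and obtain it by rounding a fractional matching. We extend the notion of an outlying eigenvalue to fractional matchings in such a way that the uniform one has outliers $\Theta_d(\mu_i)$. The task is then to round without moving the outliers. Inside a subgraph of large girth, two facts make this possible.

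* The effect of a random rounding step has mean nearly zero, to every fixed order of perturbation theory. This follows from an exact identity on trees.
* The relevant eigenspace has very little mass on any one coordinate. We apply Kadison–Singer only to this space, where its error tends to zero as the girth grows, so its constant does not matter.

A last step rewires a set of widely separated edges to make all degrees exactly $d$.

### 1.2 Related Work

Weighted spectral sparsifiers of linear size exist for all graphs [BSS12], and they can preserve weighted degrees [JRT24, LWZ25]. The closest result on unweighted regular subgraphs that we know is [Pre27, Section 5]. It selects $d$-factors with spectral error $O(\sqrt d)$ in regular bipartite graphs of normalized gap at least $1/2$. Such a bound gives expansion only for large $d$, and does not give the Ramanujan constant. Benjamini, Fraczyk and Kun [BFK22] find spanning expanders of large girth in sufficiently strong regular expanders, without prescribing their degrees. Hamiltonicity of expanders [DMM+24] can be regarded as the case $d=2$ of our problem. The conjecture of [DKW15] that all graphs have resistance sparsifiers with $\tilde O(n/\epsilon)$ edges was proved by Chu et al. [CGP+18].

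Ramanujan and nearly Ramanujan graphs can be obtained in several ways [Fri08, MSS15a, MOP20, HMY24, OAI26], but these constructions do not work inside an arbitrary expander. The threshold $1/\sqrt{d-1}$ is the Kesten–Stigum threshold of the $d$-regular tree. Analogous transitions are known for non-backtracking spectra of inhomogeneous random graphs [BLM18, SM22].

Several of our ingredients adapt earlier ideas. The matrix $\mathcal H_z$ below extends the Bethe Hessian [SKZ14], which comes from the Ihara–Bass formula. Alon [Alo21] showed that widely separated changes have little effect on the spectrum of a locally tree-like expander. Rounding a fractional matching one bit at a time along short paths is a technique from distributed computing [Fis20]. Our use of the Local Lemma to obtain spectral bounds follows Bilu and Linial [BL06].

## 2 Regular Subgraphs with Optimal Expansion

This section proves Theorems 1.4 and 1.5. The main tool, Theorem 2.2, is proved in Section 3. The more routine probabilistic and flow arguments appear in the appendix.

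**Notation and terminology.** Give each vertex $d$ *ports*, and let $\Omega=V\times[d]$ be the set of ports. Let $S\in\{0,1\}^{\Omega\times V}$ be the port–vertex incidence matrix, so $S^TS=dI$. The graph $\hat G$ on $\Omega$ joins two ports whenever their vertices are adjacent in $G$. It has degree $\hat D=dD$ and normalized adjacency matrix $\hat W=SWS^T/d$. The spectrum of $\hat W$ consists of that of $W$ together with zeros.

A *port graph* $F$ is a graph on $\Omega$. Its *projection* is the multigraph on $V$ obtained by identifying the ports of each vertex. Degrees, paths and connectivity refer to $F$ itself. *Girth and distance always refer to the projection*, where parallel edges form a cycle of length 2. The distance between two edges is the least distance between their endpoints. A set of edges is *$R$-separated* if their pairwise distances are at least $R$. A perfect matching of $\hat G$ with girth at least 3 projects to a $d$-factor of $G$.

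A *contraction* is a symmetric $\Omega\times\Omega$ matrix of operator norm at most 1. A *fractional matching* is a symmetric nonnegative matrix with zero diagonal and row sums at most 1, and it is *perfect* if all row sums equal 1. Fractional matchings are contractions, and we identify a matching with its adjacency matrix. For $Z\subseteq\Omega$, let $\mathbf 1_Z$ be its indicator vector and let $I_Z=\operatorname{diag}(\mathbf 1_Z)$.

Put $z_*=2\sqrt{d-1}$ and fix $z_0\in(z_*,d)$. Constants in Sections 2.1–2.4 and 3 may depend on $d$, $z_0$ and $\lambda$ without mention. They never depend on $n$.

### 2.1 Outliers of a Fractional Matching

For $z\ge z_*$, let $t=t(z)\in(0,1/\sqrt{d-1}]$ solve $z=1/t+(d-1)t$. It decreases as $z$ increases. The function
$$
\phi_t(x)=\frac{t+x}{1+tx}=\frac1t-\frac{1-t^2}{t(1+tx)}
$$
is an increasing bijection of $[-1,1]$, and for fixed $x\in[-1,1]$ it is nondecreasing in $t$. For a contraction $M$, put
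$$
\mathcal H_z(M)=zI-S^T\phi_t(M)S=\frac{1-t^2}{t}\Big(S^T(I+tM)^{-1}S-(d-1)I\Big).\tag{1}
$$
The first expression shows that $\mathcal H_z(M)\succeq(z-d)I$ and
$$
\mathcal H_{z'}(M)\succeq\mathcal H_z(M)+(z'-z)I\qquad(z'\ge z).\tag{2}
$$

**Definition 2.1** (Outliers). Let $\theta_i(M)\in[z_0,d]$ be the least $z\ge z_0$ for which the $i$-th smallest eigenvalue of $\mathcal H_z(M)$ is nonnegative. Define the pseudometric
$$
\operatorname{out}(M,M')=\max_{i}\max_{\pm}\big|\theta_i(\pm M)-\theta_i(\pm M')\big|.
$$

We have $\phi_t(M)-\phi_t(M')=(1-t^2)(I+tM)^{-1}(M-M')(I+tM')^{-1}$ and $t\le1/\sqrt2$. Together with (2), this gives
$$
\operatorname{out}(M,M')\le6d\,\|M-M'\|.\tag{3}
$$

If $J$ is a perfect matching with projection $H$, then $\phi_t(J)=J$ and $\mathcal H_z(J)=zI-A_H$. For the uniform fractional matching, $\hat WS=SW$ gives $\mathcal H_z(\hat W)=zI-d\phi_t(W)$. Its $i$-th smallest eigenvalue is
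$$
\frac{(1-t^2)\big(1-(d-1)t\mu_i\big)}{t(1+t\mu_i)}.
$$
Consequently
$$
\theta_i(J)=\max\{z_0,\alpha_i\},\qquad\theta_i(\hat W)=\max\{z_0,\Theta_d(\mu_i)\}.\tag{4}
$$
The same formulas hold for $-J$ and $-\hat W$, with $-\alpha_{n+1-i}$ and $-\mu_{n+1-i}$. Our goal is thus a perfect matching of $\hat G$ that has large girth and is close to $\hat W$ in the pseudometric $\operatorname{out}$.

### 2.2 The Rounding Theorem

The following two operations can be large in operator norm, yet they hardly move the outliers.

**Theorem 2.2** (Rounding).

*(a) For every $\epsilon>0$ there is $R(\epsilon)$ such that the following holds for $R\ge R(\epsilon)$. Let $M$ be a contraction supported on a port graph $F$ of girth at least $R$. Let $Z$ be the set of endpoints of an $R$-separated set of edges of $F$. Then every contraction $M'$ that agrees with $M$ outside $Z\times Z$ satisfies $\operatorname{out}(M,M')\le\epsilon$.*

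*(b) For all $\epsilon,\Delta,L>0$ there is $g$ such that the following holds. Let $F$ be a port graph with maximum degree at most $\Delta$ and girth at least $g$. Let $M$ be supported on $F$. Let $X_1,\dots,X_m$ be symmetric matrices supported on edge-disjoint paths of $F$, each with at most $L$ edges. If $M+\sum_j\xi_jX_j$ is a contraction for all $\xi\in[-1,1]^m$, then some $\xi\in\{\pm1\}^m$ satisfies*
$$
\operatorname{out}\Big(M,\;M+\sum_j\xi_jX_j\Big)\le\epsilon.
$$

In part (a), $M'$ need not be supported on $F$.

### 2.3 Constructing the Matching

Let $G$ be a $D$-regular $\lambda$-expander with $dn$ even. Its expansion is used only through the following lemma, proved in Appendix A.2.

**Lemma 2.3.** *For all $\gamma,\epsilon\in(0,\frac12]$ there is $\delta\in(0,\gamma]$ such that the following holds. Let $X$ be a symmetric nonnegative matrix with zero diagonal, row sums in $[1-\delta,1+\delta]$, and second largest eigenvalue at most $1-\gamma$. Suppose that its smallest eigenvalue is at least $-1+\gamma$, or that its support is bipartite with sides of equal size. Then there is a symmetric $M$ with unit row sums and $|M-X|\le\epsilon X$ entrywise. If in addition $X$ has even order and entries at most $\delta$, then its support contains a perfect matching.*

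**Step 1.** We first move to a bounded-degree subgraph of large girth. It is essential that the degree bound does not depend on the girth. The proof is in Appendix A.3.

**Lemma 2.4.** *For every $\epsilon>0$ there are positive integers $\Delta,k$ such that the following holds for every $g$, once $D$ is large enough. Some subgraph $F\subseteq\hat G$ with maximum degree at most $\Delta$ and girth at least $g$ supports a fractional perfect matching $M_0$ with entries in $2^{-k}\mathbb Z$ and $\|M_0-\hat W\|\le\epsilon$.*

From now on, distances are measured in the projection of $F$.

**Step 2.** Next we round $M_0$ to a matching whose unmatched ports are widely scattered.

**Lemma 2.5.** *Fix $\Delta,k$, an integer $R\ge1$, and $\epsilon,\nu\in(0,1)$. Let $g$ and $D$ be large enough, and let $F,M_0$ be as in Lemma 2.4. Then there are a matching $J\subseteq F$ and an $R$-separated set $\mathcal C$ of edges of $F$ such that:*

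1. *$\operatorname{out}(M_0,J)\le\epsilon$;*
2. *every port unmatched by $J$ is an endpoint of an edge in $\mathcal C$;*
3. *every port has at most $\nu\hat D$ neighbors in $\hat G$ that lie within distance $R$ of $\mathcal C$.*

*Proof.* Increasing $R$ strengthens the statement, so assume $R\ge R(\epsilon/2k)$. We use the following consequence of the Local Lemma, proved in Appendix A.4.

**Claim 2.6.** *There is $L=L(\Delta,k,R,\nu)$ such that the following holds for large $g$ and $D$. Suppose we are given at most $k$ sets of edges of $F$, each $20kR$-separated, and a family of edge-disjoint paths of $F$ with $L$ edges each. Then one can choose an edge from each path so that the chosen set is $20kR$-separated, has distance at least $R$ from the given sets, and satisfies item 3 with $\nu/k$ in place of $\nu$.*

We perform one phase for each $u=2^{-k},2^{-k+1},\dots,\frac12$. At the start of a phase we have a fractional matching $M$ on $F$ with entries in $u\mathbb Z$. Call an edge *odd* if its weight is an odd multiple of $u$. At each port, pair up the incident odd edges, leaving at most one unpaired. The pairings partition the odd edges into open and closed trails.

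Take $g>3L$. Then every trail with at most $3L$ edges is a path, and every closed trail is longer than $3L$. From a trail with $\ell$ edges, take $\lfloor\ell/L\rfloor$ consecutive blocks of $L$ edges. Use Claim 2.6 to choose a *cut edge* in each block, the given sets being the cut edges of the earlier phases. Subtract $u$ from the weight of each cut edge, and call the result $M'$. By Theorem 2.2(a), $\operatorname{out}(M,M')\le\epsilon/2k$.

Deleting the cut edges breaks the trails into paths with fewer than $3L$ edges. Let $X_j$ put weights $u,-u,u,\dots$ along the $j$-th path. For every choice of signs, $M'+\sum_j\xi_jX_j$ is nonnegative and has entries in $2u\mathbb Z$. Compare its row sum at a port with that of $M$:

* A pair containing no cut edge contributes no change.
* A pair containing a cut edge contributes a nonpositive change.
* An unpaired edge contributes at most $u$. It exists only if the old row sum is an odd multiple of $u$, and hence at most $1-u$.

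So the new matrix is a fractional matching, and by convexity this also holds for $\xi\in[-1,1]^m$. Moreover, a row sum equal to 1 stays equal to 1 unless the port lies on a cut edge. By Theorem 2.2(b), for large $g$ we can choose signs that move the outliers by at most $\epsilon/2k$.

After the last phase the matrix is integral, so it is a matching $J$. Let $\mathcal C$ consist of the cut edges of all $k$ phases. All three properties follow. ∎

**Step 3.** Finally we release some edges of $J$ and match all free ports using edges of $\hat G$.

**Lemma 2.7.** *For all $\Delta,R$ there is $\nu\in(0,1)$ such that the following holds for large $D$. If $F,J,\mathcal C$ are as in Lemma 2.5, then there is $\mathcal A\subseteq J$ such that $\mathcal A\cup\mathcal C$ is $R$-separated and $J\setminus\mathcal A$ extends to a perfect matching of $\hat G$.*

*Proof.* Put $\gamma=(1-\lambda)/2$, and take $\delta$ from Lemma 2.3 with $\epsilon=\frac12$. Let $b=b(\Delta,R)$ bound both the number of ports and the number of edges of $F$ within distance $R$ of any edge. Set
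$$
\pi=\frac{\delta}{4b},\qquad\nu=\Big(\frac{\pi\gamma\delta}{4}\Big)^2.
$$
In this proof, $o(1)$ refers to $D\to\infty$ with these constants fixed.

An edge of $J$ is *eligible* if its distance from $\mathcal C$ is at least $R$. Mark each eligible edge independently with probability $\pi$. Let $\mathcal A$ consist of the marked edges that have no other marked edge at distance less than $R$. Then $\mathcal A\cup\mathcal C$ is $R$-separated.

Let $Z_0$ be the set of endpoints of $\mathcal A$, and put $\zeta=\mathbf 1_{Z_0}-\mathbb E\mathbf 1_{Z_0}$. We fix an outcome given by the next claim, proved in Appendix A.4.

**Claim 2.8.** *Some outcome satisfies $\|\hat W\zeta\|_\infty=o(1)$ and $\|\hat W\operatorname{diag}(\zeta)\hat W\|=o(1)$.*

Let $Z_1$ be the set of ports unmatched by $J$, and let $Z=Z_0\cup Z_1$. Let $X$ be the $Z\times Z$ submatrix of $\hat W/\pi$. It suffices to check that $X$ satisfies all hypotheses of Lemma 2.3.

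A port on an eligible edge belongs to $Z_0$ with probability between $(1-b\pi)\pi$ and $\pi$. Every other port lies within distance $R$ of $\mathcal C$. By item 3 and Claim 2.8, the row sums of $X$ lie between $(1-b\pi)(1-\nu)-o(1)$ and $1+\nu/\pi+o(1)$, hence in $[1-\delta,1+\delta]$. Its entries are at most $1/(\pi\hat D)=o(1)$. Since $J\setminus\mathcal A$ perfectly matches $\Omega\setminus Z$, the set $Z$ has even size, and it is balanced if $G$ is bipartite.

It remains to check the spectrum. Let $\Pi$ be the part of the spectral decomposition of $\hat W$ belonging to the eigenvalues $\pm1$, and let $K=|\hat W-\Pi|^{1/2}$. Given $\sigma\in(0,1)$, separate the eigenvalues of $K$ below $\sigma$ from the rest. This gives $K=\hat W\Psi+K_0$, where $\Psi$ commutes with $\hat W$, $\|\Psi\|\le1/\sigma$ and $\|K_0\|\le\sigma$. Thus
$$
\|K\operatorname{diag}(\zeta)K\|\le\sigma^{-2}\|\hat W\operatorname{diag}(\zeta)\hat W\|+2\sigma.
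$$
As $\sigma$ is arbitrary, the left side is $o(1)$. It follows that
$$
\|I_{Z_0}(\hat W-\Pi)I_{Z_0}\|\le\|KI_{Z_0}\|^2=\|KI_{Z_0}K\|\le\pi\lambda+o(1).
$$
The matrix $\hat WI_{Z_1}$ has row sums at most $\nu$ and column sums at most 1, so its norm is at most $\sqrt\nu$. Hence $X$ differs from the $Z\times Z$ submatrix of $I_{Z_0}\Pi I_{Z_0}/\pi$ by at most
$$
\lambda+2\sqrt\nu/\pi+o(1)\le1-\gamma
$$
in norm. That submatrix has at most one positive eigenvalue, and it has no negative eigenvalue unless $G$ is bipartite. The spectral hypotheses follow. ∎

### 2.4 Completing the Proof of Theorem 1.4

Choose $z_0\in(z_*,d)$ with $z_0\le z_*+\eta/2$, and put $\epsilon=\eta/6$. Choose the other parameters in this order:

1. $\Delta$ and $k$ from Lemma 2.4, with accuracy $\epsilon/6d$;
2. an integer $R\ge\max\{3,g_0,R(\epsilon)\}$;
3. $\nu$ from Lemma 2.7;
4. $g>R$, large enough for Lemma 2.5;
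5. $D_0$, large enough for all three lemmas.

The lemmas produce $F,M_0,J,\mathcal C,\mathcal A$ and a perfect matching $J^*\supseteq J\setminus\mathcal A$ of $\hat G$. The matrices $J$ and $J^*$ differ only between endpoints of edges in $\mathcal A\cup\mathcal C$. By (3), Lemma 2.5 and Theorem 2.2(a),
$$
\operatorname{out}(\hat W,J^*)\le\operatorname{out}(\hat W,M_0)+\operatorname{out}(M_0,J)+\operatorname{out}(J,J^*)\le\eta/2.
$$
Let $H$ be the projection of $J^*$. The eigenvalue estimates follow from (4), since lowering $z_0$ to $z_*$ costs at most another $\eta/2$.

To bound the girth, call an edge of $J^*$ *new* if it is not in $J\setminus\mathcal A$. A cycle of $H$ with no new edge has length at least $g$. In any other cycle, consider a segment between cyclically consecutive new edges, allowing a segment of length zero. It joins the vertices of two distinct ports $a,a'$ covered by new edges. Each of these ports lies on an edge of $\mathcal A\cup\mathcal C$.

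If these two edges differ, the segment has length at least $R$. Otherwise $aa'$ is an edge of $F$ outside $J\setminus\mathcal A$. It closes the segment to a cycle in the projection of $F$, so the segment has length at least $g-1\ge R$. Thus $H$ has girth at least $R$. In particular it is simple, and so it is a $d$-factor of $G$. ∎

### 2.5 Proof of Theorem 1.5

If $\lambda\le1/\sqrt{d-1}$, take large complete graphs of even order and apply the Alon–Boppana bound. Otherwise fix $\mu\in(1/\sqrt{d-1},\lambda)$ and an odd integer $j\ge3$.

Let $m$ be large and $D=m^2$. Choose $s_1,\dots,s_D\in\mathbb F_2^m$ with independent bits, each equal to 1 with probability $(1-\mu)/2$. Let $G$ be the Cayley graph of $\mathbb F_2^m$ with these generators. Its normalized eigenvalue at $x\ne0$ is $D^{-1}\sum_i(-1)^{x\cdot s_i}$, which has mean $\mu^{|x|}\in(0,\mu]$. By Hoeffding's inequality and a union bound over $x$, all these eigenvalues lie in $[-\lambda,\lambda]$ with probability $1-o(1)$.

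Put $\operatorname{bias}(y)=m^{-1}\sum_l(-1)^{y_l}$. With probability at least $1-2jD^je^{-\sqrt m/2}$, every sum of $i\le j$ generators with distinct indices has bias within $m^{-1/4}$ of $\mu^i$. Fix generators with both properties. The cases $i=1,2$ show that they are nonzero and distinct, so $G$ is a simple $\lambda$-expander. Also, $\operatorname{bias}(u+v)\ge\mu^j/2$ whenever $u,v$ are at distance at most $j$ in $G$.

Let $H$ be any $d$-factor. Define polynomials by $U_0=1$, $U_1=x$ and $U_{i+1}=xU_i-(d-1)U_{i-1}$. The matrix $U_j(A_H)$ counts non-backtracking walks of lengths $j,j-2,\dots,1$. It is therefore nonnegative, with row sums at least $(d-1)^j$. The unit vectors $f_l(v)=(-1)^{v_l}/\sqrt n$ are orthogonal to the constants, and
$$
\frac1m\sum_lf_l^TU_j(A_H)f_l=\frac1n\sum_{u,v}U_j(A_H)_{uv}\operatorname{bias}(u+v)\ge\tfrac12\big((d-1)\mu\big)^j.
$$
Hence $U_j(\alpha_i)\ge\frac12((d-1)\mu)^j$ for some $i\ge2$.

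Write $\max\{\alpha_2,z_*\}=\rho+(d-1)/\rho$ with $\rho\ge\sqrt{d-1}$. If $x=y+y'$ and $yy'=d-1$, then $U_j(x)=\sum_{i=0}^jy^i(y')^{j-i}$. This is negative for $x<-z_*$, since $j$ is odd. It is at most $(j+1)\rho^j$ for $-z_*\le x\le\rho+(d-1)/\rho$. Therefore
$$
\rho\ge(d-1)\mu\,(2j+2)^{-1/j}.
$$
For $\mu$ close to $\lambda$ and $j$ large, this forces $\rho>\sqrt{d-1}$ and $\alpha_2\ge\Theta_d(\lambda)-\eta$. ∎

## 3 Proof of the Rounding Theorem

We replace $\mathcal H_z(M)$ by a matrix that is affine in $M$:
$$
B_t(M)=I+tM-\frac{SS^T}{d-1}.
$$
Let $\mathcal T=\{\pm t(z):z_0\le z\le d\}$. For a contraction $M$ and $t\in\mathcal T$, we have $\|B_t(M)\|\le2$. The *inertia* of a symmetric matrix records its numbers of positive, zero and negative eigenvalues.

**Lemma 3.1.** *For every $\epsilon>0$ there are a finite set $\mathcal T_\epsilon\subseteq\mathcal T$ and $\delta\in(0,1)$ with the following property. Let $M,M'$ be contractions. Suppose that for each $t\in\mathcal T_\epsilon$ there is a symmetric $E$ with $\|E\|\le\delta$ such that $B_t(M')$ and $B_t(M)+E$ have the same inertia. Then $\operatorname{out}(M,M')\le\epsilon$.*

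*Proof.* Take a grid in $[z_0,d]$ that contains both endpoints and has mesh at most $\epsilon/2$. Let $\mathcal T_\epsilon$ consist of $\pm t(z)$ for $z$ in the grid. For $\Sigma\succ0$, compare the two Schur complements of
$$
\begin{pmatrix}\Sigma&S\\S^T&(d-1)I\end{pmatrix}.
$$
They show that the number of nonpositive eigenvalues of $\Sigma-SS^T/(d-1)$ equals the number of nonnegative eigenvalues of $S^T\Sigma^{-1}S-(d-1)I$.

At a grid point $z$, apply this with $\Sigma=I+tM'$ and with $\Sigma=I+tM+E$. By (1), for small $\delta$ the matrix $\mathcal H_z(M')$ has exactly as many nonnegative eigenvalues as some matrix within $\epsilon/4$ of $\mathcal H_z(M)$. By (2), it follows that at grid points
$$
z\ge\theta_i(M)+\epsilon/4\ \Longrightarrow\ z\ge\theta_i(M')\ \Longrightarrow\ z\ge\theta_i(M)-\epsilon/4.
$$
Both outliers lie in $[z_0,d]$, so they differ by at most $3\epsilon/4$. The identity $B_{-t}(M)=B_t(-M)$ handles the other sign. ∎

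The next lemma is the exact identity behind the proof.

**Lemma 3.2.** *Let $F$ be a port graph whose projection is a forest, let $M$ be a symmetric matrix supported on $F$, and let $t\in\mathbb R$. Then $B_t(M)$ is invertible, and*
$$
I_C\,B_t(M)^{-1}I_C=0
$$
*for every set $C$ of ports that is connected in $F$. Moreover, there is $\kappa=\kappa(d,z_0)\in(0,1]$ such that $\|B_t(M)^{-1}\|\le1/\kappa$ whenever $M$ is also a contraction and $t\in\mathcal T$.*

*Proof.* The matrix $N=SS^T-I$ moves from a port to the other ports of the same vertex. Its inverse is $SS^T/(d-1)-I$, so $B_t(M)=-(I-tMN)N^{-1}$.

A nonzero term in an entry of $N(MN)^k$ alternates between changing ports and crossing edges of $F$. It projects to a non-backtracking walk of length $k$, which in a forest is a path. Hence $MN$ is nilpotent and
$$
B_t(M)^{-1}=-\sum_{k\ge0}t^kN(MN)^k.
$$
Let $a,a'\in C$. If $a=a'$, no term contributes to the $(a,a')$ entry. Otherwise the path from $a$ to $a'$ in $F$ projects to the unique path between their vertices, and this path leaves through port $a$. Every walk counted above leaves through a different port. So again the entry is zero.

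Now let $M$ be a contraction. By the Schur complement comparison in Lemma 3.1, $\mathcal H_z(M)$ is invertible for all $z\ge z_*$. It is positive definite for $z>d$, hence for all $z\ge z_*$ by continuity. By (2), $\mathcal H_z(M)\succeq(z_0-z_*)I$ for $z\ge z_0$. With $t=t(z)$ and $\Sigma=I+tM$, the Woodbury formula gives
$$
B_t(M)^{-1}=\Sigma^{-1}-\frac{1-t^2}{t}\,\Sigma^{-1}S\,\mathcal H_z(M)^{-1}S^T\Sigma^{-1}.
$$
This is bounded uniformly for $z\in[z_0,d]$. For negative $t$, replace $M$ by $-M$. ∎

Let $M$ be a contraction supported on a port graph $F$, let $t\in\mathcal T$, and write $B=B_t(M)$. Let $P$ be the spectral projection of $B$ onto $[-\kappa/2,\kappa/2]$. Fix a continuous function $h$ on $[-2,2]$ with $|h|\le2/\kappa$ and $h(x)=1/x$ for $|x|\ge\kappa/2$. Put
$$
\Gamma=h(B),\qquad\Gamma_\perp=\Gamma-P\Gamma P.
$$
Thus $\Gamma_\perp$ inverts $B$ on $\ker P$ and vanishes on the range of $P$.

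We transfer Lemma 3.2 to large girth by *localizing*. Let $C$ be a connected set of at most $L+1$ ports. For a matrix $X$ supported on $F$, obtain $X^\circ$ by zeroing the rows and columns of ports at distance more than $r$ from $C$. Put $B^\circ=B_t(M^\circ)$. This does not increase $\|M\|$ or $\|X\|$.

If the girth exceeds $2(r+L)+1$, the remaining edges project to a forest, so $B^\circ$ has no eigenvalue in $(-\kappa,\kappa)$. A product of at most $r$ factors, each equal to $B$ or supported on $F$, has the same $C\times C$ block before and after localizing. This is because each factor moves a distance of at most one.

**Lemma 3.3.** *For every $\epsilon>0$ there is $r=r(\epsilon)$ such that the following holds for all $L$. Let $Z$ be a union of connected sets of $F$, each with at most $L+1$ ports, at pairwise distance more than $r$. If the girth exceeds $2(r+L)+1$, then*
$$
\|I_ZPI_Z\|\le\epsilon\qquad\text{and}\qquad\|I_Z\Gamma_\perp I_Z\|\le\epsilon.
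$$

*Proof.* Let $\psi:[-2,2]\to[0,1]$ be continuous, equal to 1 on $[-\kappa/2,\kappa/2]$ and to 0 outside $(-\kappa,\kappa)$. For each $f\in\{\psi,h\}$, choose a polynomial $q$ within $\sigma$ of $f$ on $[-2,2]$. Let $r$ bound both degrees.

The matrix $I_Zq(B)I_Z$ is block diagonal, with a block $I_Cq(B^\circ)I_C$ for each of the connected sets $C$. By Lemma 3.2, $I_Cf(B^\circ)I_C=0$ for both choices of $f$. So each block has norm at most $\sigma$, and $\|I_Zf(B)I_Z\|\le2\sigma$.

Since $0\preceq P\preceq\psi(B)$, we get $\|PI_Z\|^2=\|I_ZPI_Z\|\le2\sigma$. Then $\|I_Z\Gamma_\perp I_Z\|\le2\sigma+4\sigma/\kappa$. Take $\sigma=\epsilon\kappa/6$. ∎

**Lemma 3.4.** *Suppose $\|I_Z\Gamma_\perp I_Z\|\le\frac14$. Let $X$ be symmetric and supported on $Z\times Z$, with $\|X\|\le2$. Then $B+X$ has the same inertia as $B+E$, where*
$$
E=\sum_{k\ge0}(-1)^kPX(\Gamma_\perp X)^kP.\tag{5}
$$
*The $k$-th term has norm at most $2^{1-k}\|I_ZPI_Z\|$.*

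*Proof.* The norm bound follows by writing $X=I_ZXI_Z$. Likewise, for $0\le x\le1$ the series $\sum_k(-x)^k(\Gamma_\perp X)^k\Gamma_\perp$ converges, and it inverts the compression of $B+xX$ to $\ker P$. The inertia of this compression is therefore independent of $x$. At $x=1$, its Schur complement is $PBP+E$ on the range of $P$. Inertia is additive under Schur complements, and $B+E$ is block diagonal with respect to $P$. The lemma follows. ∎

*Proof of Theorem 2.2(a).* Take $\delta$ from Lemma 3.1. For large $R$, Lemma 3.3 applies with $L=1$ and accuracy $\delta/4$. For each $t\in\mathcal T_\epsilon$, Lemma 3.4 with $X=t(M'-M)$ gives $\|E\|\le\delta$. Apply Lemma 3.1. ∎

For part (b) we must choose signs that make (5) small. We use the Kadison–Singer theorem in the following form.

**Theorem 3.5** ([MSS15b]; this version is from [KLS20, Corollary 1.6]). *If $\|v_j\|^2\le\tau$ for all $j$ and $\|\sum_jv_jv_j^T\|\le c$, then there are signs with $\|\sum_j\xi_jv_jv_j^T\|\le4\sqrt{c\tau}$.*

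It extends to matrices that depend on the signs nonlinearly but locally. Expectations below are over independent uniform signs.

**Lemma 3.6.** *Let $Y(\xi)$ be a real square matrix depending on $\xi\in\{\pm1\}^m$, and let $s\ge1$ be an integer. Assume that:*

* *each row and each column has at most $s$ entries that are not identically zero;*
* *each entry is at most $s$ in absolute value and depends on at most $s$ signs;*
* *each sign affects at most $s$ entries.*

*If $P$ is an orthogonal projection with diagonal entries at most $\tau$, then some $\xi$ satisfies $\|P(Y(\xi)-\mathbb EY)P\|\le8s^7\sqrt\tau$.*

*Proof.* Greedily partition the signs into at most $s^2$ classes so that no entry depends on two signs of one class. Fix the classes one at a time, and follow the conditional expectation of $Y$.

Fixing a class changes this expectation by $\sum_j\xi_jZ_j$, where $j$ ranges over the class and the $Z_j$ are determined by earlier choices. The $Z_j$ have disjoint supports. Each is a sum of at most $s$ terms $c\,e_ae_{a'}^T$ with $|c|\le s$.

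Form $v_j$ by concatenating the vectors $cPe_a$ and $Pe_{a'}$ for all terms of $Z_j$, padding with zero vectors to get $2s$ blocks. Then $\|v_j\|^2\le2s^3\tau$. In a given block position, each index occurs for at most $s$ values of $j$. Cauchy–Schwarz over the blocks therefore gives $\|\sum_jv_jv_j^T\|\le2s^4$.

By Theorem 3.5, some signs give $\|\sum_j\xi_jv_jv_j^T\|\le8s^4\sqrt\tau$. The matrix $\sum_j\xi_jPZ_jP$ is a sum of $s$ blocks of this matrix. Summing over the classes proves the lemma. ∎

*Proof of Theorem 2.2(b).* Let $r_0=r(1/4)$ be given by Lemma 3.3. Each path is within distance $r_0$ of a bounded number of others. We can thus partition the paths into $\chi=\chi(\Delta,L)$ classes, with pairwise distances more than $r_0$ inside each class. The number $\chi$ does not depend on $\epsilon$ or on the girth. We treat the classes one at a time with accuracy $\epsilon/\chi$, updating $M$ after each. So it suffices to prove the theorem for a single class.

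Let $C_j$ be the set of ports of the $j$-th path, and let $Z=\bigcup_jC_j$. Take $\mathcal T_\epsilon$ and $\delta$ from Lemma 3.1. For $t\in\mathcal T_\epsilon$, put $X=t\sum_j\xi_jX_j$. Both $M\pm\sum_j\xi_jX_j$ are contractions, so $\|X\|\le1$. The same holds for every partial sum of $X$. For large girth, Lemma 3.4 applies to every choice of signs. We need one choice with $\|E\|\le\delta$ for all $t\in\mathcal T_\epsilon$.

Choose $k_0$ with $2^{1-k_0}\le\delta/2$. The terms of (5) with $k>k_0$ contribute at most $\delta/2$. In the other terms, substitute $\Gamma_\perp=\Gamma-P\Gamma P$. This gives boundedly many products of bounded matrices, each beginning with a factor $PX(\Gamma X)^kP$ with $k\le k_0$. Hence, for a suitable $\delta_1=\delta_1(\delta,k_0,\kappa)>0$, it suffices to achieve
$$
\|PX(\Gamma X)^kP\|\le\delta_1\qquad\text{for all }k\le k_0\text{ and }t\in\mathcal T_\epsilon.\tag{6}
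$$

Choose a polynomial $q$ within $\sigma\le1$ of $h$ on $[-2,2]$. Put $Q=q(B)$ and $Y=X(QX)^k$. In the rest of the proof, implicit constants depend only on $k_0$ and $\kappa$. Clearly $\|Y-X(\Gamma X)^k\|=O(\sigma)$.

We claim that $\|\mathbb EY\|=O(\sigma)$ when the girth is large. Let $X^{(j)}=X-t\xi_jX_j$. It does not involve $\xi_j$, so $\mathbb E[\xi_jX_j(QX^{(j)})^k]=0$. Combine this with the telescoping identity
$$
(QX)^k-(QX^{(j)})^k=\sum_{i=0}^{k-1}(QX^{(j)})^i\,Q\,(t\xi_jX_j)\,(QX)^{k-1-i}.
$$
The result is
$$
\mathbb EY=\sum_{i=0}^{k-1}\mathbb E\big[\Lambda_i(QX)^{k-1-i}\big],\qquad\Lambda_i=t^2\sum_jX_j(QX^{(j)})^iQX_j.
$$
The matrix $\Lambda_i$ is block diagonal, with one block on each $C_j$. It is therefore enough to show, for every $j$ and every choice of signs, that
$$
\big\|I_{C_j}(QX^{(j)})^iQI_{C_j}\big\|=O(\sigma).\tag{7}
$$

Localize around $C_j$ with radius $(k_0+1)(\deg q+1)$, and write $X^\circ$ for the localized $X^{(j)}$. For every real $x$, Lemma 3.2 applies to $B^\circ+xX^\circ=B_t(M^\circ+xX^\circ/t)$. It shows that the $C_j\times C_j$ block of the inverse vanishes. Comparing Taylor coefficients at $x=0$ gives
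$$
I_{C_j}\big((B^\circ)^{-1}X^\circ\big)^i(B^\circ)^{-1}I_{C_j}=0.
$$
Since $\|q(B^\circ)-(B^\circ)^{-1}\|\le\sigma$, this proves (7) and the claim.

Fix $\sigma$, and with it $q$, so that $\|Y-X(\Gamma X)^k\|+\|\mathbb EY\|\le\delta_1/2$. Take the direct sum of the matrices $Y$ over all pairs $(k,t)$, and the corresponding direct sum of the projections $P$. An entry of $Y$ involves only ports and paths within a bounded distance of each other. So the hypotheses of Lemma 3.6 hold with a constant $s$ that is independent of $n$ and of the girth.

Finally, apply Lemma 3.3 to single ports. For any $\tau>0$, it shows that all diagonal entries of the projections are at most $\tau$ once the girth is large enough. Choose $\tau$ with $8s^7\sqrt\tau\le\delta_1/2$. The signs given by Lemma 3.6 then satisfy (6). ∎

## 4 Resistance Sparsification

*Proof of Theorem 1.6.* Let $u\ne v$ and $x=e_u-e_v$. The identity $\frac1{1-\mu}=1+\mu+\frac{\mu^2}{1-\mu}$ gives
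$$
D\,R_G(u,v)=2+x^TWx+(Wx)^T(I-W)^+(Wx).
$$
Both $|x^TWx|$ and $\|Wx\|^2$ are at most $2/D$. So $R_G(u,v)=(2+o(1))/D$ as $D\to\infty$, uniformly in $u,v$. This is the phenomenon identified in [vLRH14].

A connected $H$ can be scaled to a $(1+\epsilon)$-resistance sparsifier exactly when the largest and smallest values of $R_H/R_G$ differ by a factor of at most $\frac{1+\epsilon}{1-\epsilon}$. At $\epsilon=1/(2d-3)$ this factor equals $\frac{d-1}{d-2}$. It remains to show that the least possible value of $\max R_H/\min R_H$ over $d$-factors tends to $\frac{d-1}{d-2}$.

For the upper bound, fix $c$ with $\Theta_d(\lambda)<c<d$. Let $f$ be continuous on $[-d,d]$ with $f(y)=1/(d-y)$ for $y\le c$. Let $q$ be a polynomial within $\sigma$ of $f$. By Theorem 1.4, there is a $d$-factor $H$ with $\alpha_2\le c$ and girth more than $2\deg q+1$. Then $R_H(u,v)=x^Tf(A_H)x$.

Suppose $u,v$ are at distance $j$ in $H$. By the girth condition, $x^Tq(A_H)x$ equals the same expression for two vertices at distance $j$ in the infinite $d$-regular tree. The tree has spectrum $[-z_*,z_*]\subset[-d,c]$, and its Green function $(dI-A)^{-1}$ takes the value $\frac{d-1}{d(d-2)}(d-1)^{-j}$ at distance $j$. Hence
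$$
\Big|R_H(u,v)-\frac{2(d-1)}{d(d-2)}\big(1-(d-1)^{-j}\big)\Big|\le4\sigma.
$$
So every resistance lies within $4\sigma$ of $\big[\frac2d,\frac{2(d-1)}{d(d-2)}\big]$, where $\sigma$ is arbitrarily small.

For the lower bound, let $H$ be any connected $d$-factor. By Foster's theorem, the resistances of its edges sum to $n-1$, so one of them is less than $2/d$. Since $n>D$, there are vertices $u,v$ at distance more than $2r$, where $r\to\infty$ with $D$. The boundaries of the balls of radii $0,\dots,r-1$ around $u$ and $v$ are edge-disjoint cuts separating them. The Nash-Williams inequality (see [LP16]) bounds resistance below by the sum of the reciprocal sizes of such cuts. Thus
$$
R_H(u,v)\ge2\sum_{j<r}\frac1{d(d-1)^j}=\frac{2(d-1)}{d(d-2)}-o(1).\qquad∎
$$

## References

[Alo21] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.

[BFK22] I. Benjamini, M. Fraczyk, G. Kun. Expander spanning subgraphs with large girth. *Israel J. Math.*, 2022.

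[BL06] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006. Preliminary version: arXiv:math/0312022.

[BLM18] C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.

[BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[CGP+18] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.

[DKW15] M. Dinitz, R. Krauthgamer, T. Wagner. Towards resistance sparsifiers. *RANDOM*, 2015. arXiv:1506.07568.

[DMM+24] N. Draganić, R. Montgomery, D. Munhá Correia, A. Pokrovskiy, B. Sudakov. Hamiltonicity of expanders: optimal bounds and applications. Preprint, 2024.

[Edm65] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 1965.

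[Fis20] M. Fischer. Improved deterministic distributed matching via rounding. *Distributed Computing*, 2020.

[Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

[HMY24] J. Huang, T. McKenzie, H.-T. Yau. Ramanujan property and edge universality of random regular graphs. Preprint, 2024.

[JRT24] A. Jambulapati, V. Reis, K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.

[KLS20] R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020. arXiv:1901.06731.

[LP16] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[LWZ25] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025. arXiv:2408.06146.

[MOP20] S. Mohanty, R. O'Donnell, P. Paredes. Explicit near-Ramanujan graphs of every degree. *STOC*, 2020.

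[MSS15a] A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.

[MSS15b] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.

[Nil91] A. Nilli. On the second eigenvalue of a graph. *Discrete Math.*, 1991.

[OAI26] OpenAI. Deterministic nonbipartite Ramanujan graphs in every fixed degree. Preprint, github.com/openai/math, 2026.

[Pre27] Girth above the $4/3$ benchmark for regular graphs of every fixed degree $d\ge3$. Preprint, arXiv:2612.47368.

[SKZ14] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

[SM22] L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.*, 2022.

[vLRH14] U. von Luxburg, A. Radl, M. Hein. Hitting and commute times in large random neighborhood graphs. *JMLR*, 2014.

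## A Appendix: Omitted Proofs

### A.1 Two Tools

**Proposition A.1.** *Consider finitely many bad events, each event $A$ being determined by a nonempty set $\operatorname{vbl}(A)$ of independent variables. Let $0<\beta\le\frac12$. Suppose every variable $j$ satisfies*
$$
\sum_{A:\,j\in\operatorname{vbl}(A)}\Pr[A]\,e^{2\beta|\operatorname{vbl}(A)|}\le\beta.\tag{8}
$$
*Then some outcome avoids all bad events.*

*Proof.* Put $x_A=\Pr[A]e^{2\beta|\operatorname{vbl}(A)|}\le\frac12$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the product of $1-x_{A'}$ over the events sharing a variable with $A$ is at least $e^{-2\beta|\operatorname{vbl}(A)|}$. This is the condition of the asymmetric Lovász Local Lemma. ∎

In applications we discard events of probability zero. We also use the standard fact that, in a graph of maximum degree $\Delta$, a vertex lies in at most $(e\Delta)^s$ connected sets of size $s$.

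**Proposition A.2.** *For every $\epsilon>0$ there is $\sigma\in(0,1)$ such that the following holds. If $Y$ is symmetric, its rows have $\ell_1$-norm at most 3, and $|\mathbf 1_U^TY\mathbf 1_U|\le\sigma|U|$ for all sets $U$, then $\|Y\|\le\epsilon$.*

*Proof.* We use [BL06, Lemma 3.3]. It applies to a symmetric matrix with row $\ell_1$-norms at most 3, diagonal entries at most $a\le1$ in absolute value, and $|\mathbf 1_U^TY\mathbf 1_T|\le a\sqrt{|U||T|}$ for all disjoint $U,T$. It bounds the norm by $O(a(1+\log(3/a)))$.

Our diagonal entries are at most $\sigma$ in absolute value. For disjoint $U,T$, polarization gives $|\mathbf 1_U^TY\mathbf 1_T|\le\sigma(|U|+|T|)$. The row bound shows that this quantity is also at most $3\min\{|U|,|T|\}$. Taking the geometric mean, we may use $a=\sqrt{6\sigma}$. ∎

### A.2 Proof of Lemma 2.3

Take $\delta=\min\{\epsilon\gamma/4,\gamma^2/64\}$. The Laplacian of $X$ dominates $(1-\delta)I-X$, so its second smallest eigenvalue is at least $\gamma/2$. Hence every cut has weight
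$$
X(U,\bar U)\ge\tfrac\gamma4\min\{|U|,|\bar U|\}.\tag{9}
$$

Suppose first that the support is bipartite with equal sides. Give each left vertex a signed supply, and each right vertex a signed demand, equal to 1 minus its row sum. Total supply equals total demand. The net supply of any set $U$ is therefore at most $\delta\min\{|U|,|\bar U|\}\le\epsilon X(U,\bar U)$ in absolute value. By the max-flow min-cut theorem, the supplies can be routed with edge capacities $\epsilon X$. Adding to each weight the signed flow from left to right gives $M$.

In the other case, apply this argument to $\left(\begin{smallmatrix}0&X\\X&0\end{smallmatrix}\right)$, whose second largest eigenvalue is at most $1-\gamma$. Average the resulting off-diagonal block with its transpose.

For the last assertion we use Edmonds' theorem [Edm65]: a fractional perfect matching in which every odd set has cut weight at least 1 is a convex combination of perfect matchings. The order is even, so it suffices to consider odd $U$ with $|U|\le|\bar U|$. Singletons have cut weight 1. If $|U|\ge8/\gamma$, use (9) and $M\ge X/2$. If $3\le|U|<8/\gamma$, then $M(U,\bar U)\ge|U|-2\delta|U|^2\ge1$. ∎

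### A.3 Proof of Lemma 2.4

Assume $\epsilon\le1$. Take $\delta\le\epsilon/4$ small enough for Lemma 2.3 with $\gamma=(1-\lambda)/2$ and accuracy $\epsilon/8$.

**Removing short cycles.** Take $\sigma\le\delta/2$ small enough for Proposition A.2 with accuracy $\delta/2$. Put $\ell=\log^2\hat D$, and keep each edge of $\hat G$ independently with probability $p=\ell/\hat D$. There are three kinds of bad events.

* A port has degree outside $[(1-\sigma)\ell,(1+\sigma)\ell]$. This has probability at most $2e^{-\sigma^2\ell/3}$ and involves $\hat D$ variables.
* A connected set $U$ of $\hat G$ spans a number of kept edges that differs from its mean by more than $\sigma\ell|U|/2$. The mean is at most $\ell|U|/2$, so this has probability at most $2e^{-\sigma^2\ell|U|/6}$. It involves at most $\hat D|U|$ variables.
* A set of $j$ edges that projects to a cycle is kept, where $2\le j<g$. This has probability $p^j$, and each edge lies in at most $d^{2j}\hat D^{j-2}$ such sets.

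Take $\beta=1/\hat D$. The first two kinds contribute $\hat D^{-\omega(1)}$ to (8), and the third contributes $O_{d,g}(\ell^g/\hat D^2)$. So for large $D$ all bad events can be avoided.

Let $A$ be the adjacency matrix of the resulting graph, which has girth at least $g$. Summing over the components of $\hat G[U]$ gives $|\mathbf 1_U^T(A/\ell-\hat W)\mathbf 1_U|\le\sigma|U|$ for every $U$. By Proposition A.2, $\|A/\ell-\hat W\|\le\delta/2$. The row sums of $A/\ell$ are within $\delta/2$ of 1.

**Reducing the degree.** We maintain a matrix $cA$ with row sums at most 2, starting from $c=1/\ell$. For each current edge $aa'$, take the vector $(e_a+e_{a'})\oplus(e_a-e_{a'})$. These vectors have squared norm 4, and the sum of their outer products has norm at most $8/c$. Theorem 3.5 gives signs for which the signed sum has norm at most $23/\sqrt c$.

The diagonal blocks of this sum are $D_\xi+A_\xi$ and $D_\xi-A_\xi$, where $D_\xi$ and $A_\xi$ are the signed degree and adjacency matrices. Hence both have norm at most $23/\sqrt c$. Keep the positive edges and double $c$. This changes $cA$ by at most $23\sqrt c$, both in norm and in each row sum.

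Repeat while $c<c_0:=(\delta/160)^2$. The changes sum to at most $80\sqrt{c_0}=\delta/2$, so the row sums stay below 2 throughout. The final graph $F$ has maximum degree at most $\Delta=\lceil2/c_0\rceil$ and girth at least $g$. The matrix $X=cA_F$ satisfies $\|X-\hat W\|\le\delta$, and its row sums are within $\delta$ of 1.

**Making the weights exact.** Lemma 2.3 gives a fractional perfect matching $M$ on $F$ with $\|M-X\|\le\epsilon/4$. By integrality of network flows, each entry of $2^{k-1}M$ can be rounded up or down to an integer while preserving all row and column sums. Add the result to its transpose and divide by $2^k$. This gives a fractional perfect matching $M_0$ on $F$ with entries in $2^{-k}\mathbb Z$ and $\|M_0-M\|\le2^{1-k}\Delta$. Choose $k$ so that this is at most $\epsilon/2$. ∎

### A.4 Further Omitted Proofs

*Proof of Claim 2.6.* Let $b$ bound both the number of ports and the number of edges of $F$ within distance $20kR$ of any port or edge. Let $L$ be a large multiple of $10kR$. For $g>2L$, each path projects to a shortest path.

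Consider $10kR$ consecutive edges of a path and one of the given sets. By separation, at most one edge of the set is at distance less than $R$ from this stretch. That edge is at distance less than $R$ from at most $2R+1\le3R$ edges of the stretch. Hence at least half the edges of each path are at distance at least $R$ from all given sets. Choose one of these uniformly, independently for each path.

Put $\beta=\nu/(24kb^2)$. The first kind of bad event is that two specified edges, on different paths and at distance less than $20kR$, are both chosen. It has probability at most $4/L^2$, and each path is involved in at most $Lb$ such events. Their contribution to (8) is at most $8b/L$, which is at most $\beta/2$ for large $L$.

For a port $a$, sum over the chosen edges the number of $\hat G$-neighbors of $a$ within distance $R$ of that edge. The terms are independent and lie in $[0,b]$. The mean is at most $2b\hat D/L$, which is at most $\nu\hat D/2k$ for large $L$. The second kind of bad event is that this sum exceeds $\nu\hat D/k$. By Chernoff's bound, it has probability at most $e^{-\nu\hat D/(6kb)}$.

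Such an event involves at most $b\hat D$ paths, and each path is involved in at most $Lb\hat D$ of them. Their contribution to (8) is at most $Lb\hat D\,e^{-\nu\hat D/(12kb)}$, which is at most $\beta/2$ for large $D$. Apply Proposition A.1. ∎

*Proof of Claim 2.8.* Each coordinate of $\zeta$ depends on at most $b$ marks, and each mark affects at most $b$ coordinates. For nonzero $f\in[0,1]^\Omega$, the bounded differences inequality gives
$$
\Pr\big[|\langle f,\zeta\rangle|>x\big]\le2\exp\Big(-\frac{2x^2}{b^2\|f\|_1}\Big).\tag{10}
$$

Fix $\sigma>0$ and put $p=\hat D^{-1/2}$. For $T\subseteq\Omega$, let $f_T=\min\{1,\hat W\mathbf 1_T/p\}$, where minima and squares of vectors are taken entrywise. Then $\|f_T^2\|_1\le|T|/p$. Call $T$ *linked* if it is connected in the graph that joins ports with a common neighbor in $\hat G$. There are two kinds of bad events.

* For a port $a$, the event $|(\hat W\zeta)_a|>\sigma$. By (10) it has probability at most $2e^{-2\sigma^2\hat D/b^2}$. It involves at most $b\hat D$ marks, and each mark is involved in at most $b\hat D$ such events.
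* For a linked set $T$ of size $s$, the event $|\langle f_T^2,\zeta\rangle|>\sigma s/p$. It has probability at most $2e^{-2\sigma^2s\sqrt{\hat D}/b^2}$. It involves at most $b\hat Ds$ marks, and each mark is involved in at most $b\hat D(e\hat D^2)^s$ such events.

For large $D$, condition (8) holds with $\beta=1/\hat D$. Fix an outcome avoiding all bad events, so that $\|\hat W\zeta\|_\infty\le\sigma$. Distinct linked components of a set have disjoint neighborhoods. Therefore $|\langle f_T^2,\zeta\rangle|\le\sigma|T|/p$ for every $T$.

Now let $U\subseteq\Omega$ and $f=\hat W\mathbf 1_U\in[0,1]^\Omega$. As in Maurey's empirical method, approximate $f$ by sampling: let $T$ contain each element of $U$ independently with probability $p$. Then
$$
\mathbb E_T\|f-f_T\|^2\le\frac{|U|}{p\hat D}=p|U|,\qquad\|f\|^2\le|U|.
$$
Using $\|\zeta\|_\infty\le1$ and Cauchy–Schwarz, we get
$$
|\langle f^2,\zeta\rangle|\le\mathbb E_T|\langle f_T^2,\zeta\rangle|+\mathbb E_T\|f^2-f_T^2\|_1\le(\sigma+2\sqrt p+p)|U|.
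$$
The left side equals $|\mathbf 1_U^TY\mathbf 1_U|$ for $Y=\hat W\operatorname{diag}(\zeta)\hat W$, and the rows of $Y$ have $\ell_1$-norm at most 1. Since $\sigma$ can be made arbitrarily small as $D\to\infty$, Proposition A.2 completes the proof. ∎
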